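# Gaussian fluctuations and a local limit theorem for the parallel dynamics of the Little–Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel dynamics of the Little–Hopfield model with $N$ neurons and $\lfloor\alpha N\rfloor$ independent unbiased binary patterns, started from a randomly corrupted pattern. The load $\alpha>0$, the temperature (zero included) and the number of steps are arbitrary but fixed, and probabilities include the average over patterns. We show that, with probability tending to one, all $N$ local fields are explicit functions of the spins and of independent Gaussian variables, up to an error $N^{-1}\log^C N$. We deduce a central limit theorem for the main overlap and the empirical covariances of the residual overlaps, with a closed recursion for the limit. We also prove a local limit theorem, which determines the law of the whole trajectory up to $o(1)$ in total variation.

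## 1. Introduction

This paper determines the fluctuations of the overlaps in the parallel dynamics of the Little–Hopfield (LH) model [1, 2] at an arbitrary fixed time. The obstacle is feedback: after one step, the state depends on the same patterns that produce the next field.

Earlier work concerns mainly the limiting values of the overlaps. Gardner, Derrida and Mottishaw [3] computed the first two steps, and Amari and Maginu [4] proposed an approximate closure. Patrick and Zagrebnov [5] split the noise into a Gaussian part and a discrete memory part. They obtained recursions for every time, without a rigorous proof and under an independence ansatz. The correlations dropped by this ansatz are kept in [6] and in the generating functional theory [7].

Rigorous limits of this kind come from the theory of approximate message passing [8, 9]. That theory has been extended to non-Gaussian matrices and general iterations with Lipschitz or smooth updates [10–12]; see also [13]. The sign rule can be reached by smoothing, so we do not regard the law of large numbers as new. Finite-size representations are known when the matrix is Gaussian [14–16].

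To our knowledge, these results do not give the fluctuations for binary patterns and threshold neurons. A heuristic count shows the difficulty at zero temperature. One flipped spin changes about $N^{1/2}$ spins at the next step and about $N^{3/4}$ at the step after, which already exceeds the fluctuations to be computed. The closest results that we know concern majority dynamics on random graphs. They are a central limit theorem for one step [17] and a local limit theorem for two steps [18]. The latter work, like [19], reveals the graph gradually and uses enumeration by degrees.

We have two aims. The first is an ansatz-free, finite-$N$ version of the noise decomposition of [5], accurate up to logarithms to the lattice spacing of the fields. The second is to deduce central and local limit theorems for any fixed number of steps.

Our tool is an auxiliary dynamics driven by lattice Gaussian vectors. We show that it is close to the LH dynamics in total variation, so that no perturbation has to be followed through the sign function. The proof counts sign matrices with prescribed weighted row and column sums, some weights being of order $\sqrt N$. It builds on the Fourier method of asymptotic enumeration [20–23] and on the smoothing of lattice Gaussians [24]. The successive conditioning is that of [8, 9, 14].

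Section 2 contains the definitions, the results and the explicit first step. Section 3 constructs the auxiliary dynamics and compares it with the true one. Section 4 derives the recursion for the fluctuations and the local limit theorem. Section 5 contains closing remarks.

## 2. The problem, the results and the first step

Fix $\alpha>0$, a temperature $\theta\ge0$, an initial overlap $m_0\in[0,1]$ and an integer $T\ge1$. Let $M=\lfloor\alpha N\rfloor$, and let $\xi_i^p$, $i\in[N]$, $p\in[M]$, be independent uniform signs. The dynamics is

$$s_i(t+1)=\operatorname{sign}[h_i(t)+\eta_i(t)],\qquad h_i(t)=\frac1N\sum_{j\ne i}\sum_{p\in[M]}\xi_i^p\xi_j^p\,s_j(t).\tag{1}$$

For $\theta>0$ the $\eta_i(t)$ are independent, with distribution function $\frac12(1+\tanh(x/\theta))$. For $\theta=0$ they vanish. A neuron keeps its state at a tie. For one index $q$, the variables $\xi_i^qs_i(0)$ are independent signs with mean $m_0$. These variables, the patterns and $\eta$ are mutually independent.

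We multiply $s_i,h_i,\eta_i$ and all $\xi_i^p$ by $\xi_i^q$, and keep this gauge throughout. The other $n=M-1$ patterns then form a uniform $N\times n$ sign matrix $\Xi$, independent of $s(0)$ and $\eta$. Write $\langle v\rangle=N^{-1}\sum_iv_i$, with products inside the brackets taken coordinatewise. The main overlap, the residual overlaps and the fields are

$$m_N(t)=\langle s(t)\rangle,\qquad r(t)=\frac{\Xi^{\mathsf T}s(t)}{\sqrt N},\qquad h(t)=m_N(t)\mathbf 1+\frac{\Xi\Xi^{\mathsf T}s(t)}N-\frac MNs(t).\tag{2}$$

The limit is described by a single neuron. Take independently a sign $s_0$ of mean $m_0$, standard Gaussian variables $g_t$, and thermal noises $\eta_t$. Given $s_0,\dots,s_t$, let $e_0,\dots,e_t$ be their Gram–Schmidt orthonormalization in $L^2$, and put

$$\begin{gathered}\psi_a=g_a+\sqrt\alpha\,e_a,\qquad m_t=Es_t,\qquad L_{ta}=E[s_t\psi_a],\\ s_{t+1}=\operatorname{sign}\Big[m_t+\sum_{a\le t}L_{ta}\psi_a-\alpha s_t+\eta_t\Big].\end{gathered}\tag{3}$$

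The fresh variable $g_t$ has coefficient $L_{tt}=\sqrt\alpha\,E[s_te_t]>0$. Both values of $s_{t+1}$ therefore have positive conditional probability, and the orthonormalization can be continued. The matrix $L$ is lower triangular.

Let $\Omega_t$ be the set of possible histories $(s_0,\dots,s_t)$. It is $\{\pm1\}^{t+1}$, with the restriction $s_0=1$ when $m_0=1$. Let $\nu$ be the law of $(s_0,\dots,s_T)$, and let $\nu_N$ be the empirical distribution of the $N$ histories $(s_i(0),\dots,s_i(T))$.

Constants $c,C>0$ depend only on $\alpha,\theta,m_0,T$ unless indicated otherwise, and $N$ is large. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry.

**Theorem 1.** *The network can be coupled with independent standard Gaussian vectors $g(0),\dots,g(T)\in\mathbb R^N$ and $z(0),\dots,z(T)\in\mathbb R^n$, independent of $s(0)$ and $\eta$, so that the following holds with probability at least $1-N^{-1/2}\log^CN$.*

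*The vectors $s(0),\dots,s(T)$ are linearly independent. Let $e(a)$ be their Gram–Schmidt vectors, normalized by $\langle e(a)^2\rangle=1$, and put*

$$\kappa_a=\frac{|z(a)|}{\sqrt N},\qquad \psi(a)=g(a)+\kappa_ae(a)-\sum_{b\le a}\langle g(a)e(b)\rangle e(b),\qquad L^N_{ta}=\langle s(t)\psi(a)\rangle.\tag{4}$$

*Then for all $t,t'\le T$,*

$$\Big|h(t)-m_N(t)\mathbf 1-\sum_{a\le t}L^N_{ta}\psi(a)+\alpha s(t)\Big|_\infty\le\frac{\log^CN}N,\tag{5}$$

$$\Big|r(t)-\frac1{\sqrt\alpha}\sum_{a\le t}L^N_{ta}z(a)\Big|_\infty\le\frac{\log^CN}{\sqrt N},\qquad\Big|\frac{r(t)\cdot r(t')}N-\sum_aL^N_{ta}L^N_{t'a}\Big|\le\frac{\log^CN}N.\tag{6}$$

Note that $Nh_i(t)$ and $\sqrt N\,r^p(t)$ are integers. The two uniform bounds thus reach the lattice scale, up to logarithms.

**Theorem 2.** *The variables*

$$\sqrt N(\nu_N-\nu)\qquad\text{and}\qquad\sqrt N\big(N^{-1}r(t)\cdot r(t')-(LL^{\mathsf T})_{tt'}\big),\quad t,t'\le T,$$

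*converge jointly in law to a centred Gaussian vector, determined by the linear recursion (23). The limit of $\sqrt N(m_N(t)-m_t)_{1\le t\le T}$ is a non-degenerate Gaussian vector.*

In the next statement we omit one element of $\Omega_T$ from the index set, since the frequencies sum to one. Let $Y$ be the limit of $\sqrt N(\nu_N-\nu)$.

**Theorem 3.** *The vector $Y$ is non-degenerate. With integer parts taken coordinatewise,*

$$d_{\rm TV}\big(N\nu_N,\ \lfloor N\nu+\sqrt N\,Y\rfloor\big)\longrightarrow0.\tag{7}$$

The histories are exchangeable, so given $\nu_N$ they are assigned to the neurons uniformly at random. Hence (7) determines the law of the entire array $(s_i(t))_{i\le N,\,t\le T}$ up to $o(1)$ in total variation.

**Corollary 4.** *If $k=o(N)$, the total variation distance between the joint law of $k$ histories and $\nu^{\otimes k}$ tends to zero. If $m_0<1$, the condition $k=o(N)$ is also necessary.*

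For the first step at $\theta=0$ we have $m_1=E\operatorname{sign}(m_0+\sqrt\alpha g_0)$. We shall see that the limit of $\sqrt N(m_N(1)-m_1)$ has variance

$$1-m_1^2+\frac2\pi e^{-m_0^2/\alpha}\Big[\frac1\alpha+m_0^2\Big(1-\frac3\alpha+\frac1{2\alpha^2}\Big)\Big].\tag{8}$$

Independent neurons would give only $1-m_1^2$.

*Remark 2.1.* Put $G=E[sg^{\mathsf T}]L^{-1}$. The field in (3) is then $m+Lg+\alpha G(1-G)^{-1}s$, and $LL^{\mathsf T}=\alpha(1-G)^{-1}E[ss^{\mathsf T}](1-G^{\mathsf T})^{-1}$. These are the generating functional equations [7]. They differ from the recursions of [5]. For example, if $\theta=m_0=0$, then $s_1=\operatorname{sign}g_0$ and $L_{10}=\sqrt{2/\pi}$. It follows that $E[s_1s_2]>0$, whereas equation (40) of [5] gives zero.

## 3. Auxiliary lattice dynamics

A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. We write $X\prec a_N$, or $X=O_\prec(a_N)$, if $|X|\le a_N\log^CN$ outside an event of negligible probability. The orthogonal projections on a subspace $\mathcal W$ and on its complement are $P_{\mathcal W}$ and $P^\perp_{\mathcal W}$.

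We use two standard facts about a subspace $\mathcal W\subset\mathbb R^{N'}$ spanned by integer vectors. The lattice $P_{\mathcal W}\mathbb Z^{N'}$ is dual to $\mathcal W\cap\mathbb Z^{N'}$. The lattices $\mathcal W\cap\mathbb Z^{N'}$ and $\mathcal W^\perp\cap\mathbb Z^{N'}$ have the same covolume, denoted by $D(\mathcal W)$.

### 3.1. Revealing the patterns

Condition on $s(0)$ and $\eta$. Equations (2) and the sign rule can be run with any matrix $Z$ in place of $\Xi$. We take $Z$ in the set $\Gamma$ of all $N\times n$ matrices with odd integer entries. Put

$$\mathcal U_t=\operatorname{span}\{s(0),\dots,s(t)\},\qquad\mathcal V_t=Z^{\mathsf T}\mathcal U_t,\qquad\hat e_t=e(t)/\sqrt N,$$

with $\mathcal U_{-1}=\mathcal V_{-1}=\{0\}$. At time $t$, a *column step* reveals $x_t$, and then a *row step* reveals $y_t$, where

$$x_t=P^\perp_{\mathcal V_{t-1}}Z^{\mathsf T}\hat e_t,\qquad f_t=x_t/|x_t|,\qquad y_t=P^\perp_{\mathcal U_t}Zf_t.$$

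We stop if $s(t)\in\mathcal U_{t-1}$ or $x_t=0$.

The vectors $f_0,\dots,f_t$ are an orthonormal basis of $\mathcal V_t$. Since $Z^{\mathsf T}\hat e_b\in\mathcal V_b$, we have $Zf_t=w_t:=|x_t|\hat e_t+y_t$. Therefore

$$r(t)=\sqrt N\sum_{a\le t}\langle s(t)w_a\rangle f_a,\qquad h(t)=m_N(t)\mathbf 1+\sum_{a\le t}\langle s(t)w_a\rangle w_a-\frac MNs(t).\tag{9}$$

Thus the *record* $(x_0,y_0,\dots,x_T,y_T)$ determines the dynamics.

At any stage, let $\mathcal U,\mathcal V$ be the spans of the vectors $\hat e_a$ and $f_a$ already used in column and row steps, respectively. Let $P$ be the orthogonal projection of matrices on

$$\mathcal E=\mathcal U\otimes\mathbb R^n+\mathbb R^N\otimes\mathcal V.$$

A column step adds the orthogonal summand $\hat e_t\otimes\mathcal V_{t-1}^\perp$ to $\mathcal E$, and a row step adds $\mathcal U_t^\perp\otimes f_t$. So $\mu=PZ$ is the orthogonal sum of the terms $\hat e_ax_a^{\mathsf T}$ and $y_af_a^{\mathsf T}$ revealed so far. By induction, another matrix $Z'$ produces the same partial record if and only if $PZ'=\mu$.

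The matrices in $\Gamma$ with this property form the coset

$$Z+2(\mathbb Z^N\cap\mathcal U^\perp)\otimes(\mathbb Z^n\cap\mathcal V^\perp),$$

because the two factors are direct summands of $\mathbb Z^N$ and $\mathbb Z^n$. Hence the possible values of $x_t$ form a coset of $\Delta(\mathbb Z^n\cap\mathcal V_{t-1}^\perp)$, where $\Delta\mathbb Z=2\hat e_t\cdot(\mathbb Z^N\cap\mathcal U_{t-1}^\perp)$. Likewise, the possible values of $y_t$ form a coset of $\Delta'(\mathbb Z^N\cap\mathcal U_t^\perp)$. The positive spacings satisfy

$$\frac2\Delta\mathbb Z=\hat e_t\cdot(\mathbb Z^N\cap\mathcal U_t),\qquad\frac2{\Delta'}\mathbb Z=f_t\cdot(\mathbb Z^n\cap\mathcal V_t).\tag{10}$$

Indeed, both sides of the first identity consist of those $\lambda$ for which $\lambda\hat e_t$ lies in the dual lattice $P^\perp_{\mathcal U_{t-1}}\mathbb Z^N$. The second identity is proved in the same way.

The **auxiliary dynamics** draws each new vector of the record from its coset, with probability proportional to $\exp(-|\cdot|^2/2)$. It updates the spins using (9).

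### 3.2. Lattice Gaussian vectors

Let $N'\in\{N,n\}$. A subspace $\mathcal W\subset\mathbb R^{N'}$ of dimension at most $T+1$, spanned by integer vectors, is *regular* if:

- **(R1)** $|w|_\infty\le N^{-1/2}|w|\log^CN$ for all $w\in\mathcal W$;
- **(R2)** $D(\mathcal W)\le N^C$;
- **(R3)** every $w\in\mathcal W$ with $\operatorname{dist}(w,\mathbb Z^{N'})\le N^{1/4}$ is congruent modulo $\mathcal W\cap\mathbb Z^{N'}$ to some $w'$ with $|w'|_\infty\le N^{-1/8}$.

Let $\gamma_v$ be the centred Gaussian density on $\mathcal W^\perp$ with covariance $v$ times the identity. The covolume of a coset means that of its lattice.

**Lemma 3.1.** *Let $\mathcal W$ be regular and $N^{-C}\le\Delta\le CN^{-1/2}$. Let $x$ have weights proportional to $e^{-|x|^2/2}$ on a coset $\mathcal A\subset\mathcal W^\perp$ of $\Delta(\mathbb Z^{N'}\cap\mathcal W^\perp)$.*

*(i) The probability of $x$ is $\operatorname{covol}(\mathcal A)\gamma_1(x)$, with negligible relative error.*

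*(ii) The law of $x$ is at most $N^{O(1)}$ times the product law with weights proportional to $e^{-|x|^2/2}$ on $\mathcal A+\Delta\mathbb Z^{N'}$.*

*(iii) Let $\varepsilon=\Delta\log N$, and let $g'$ be an independent standard Gaussian vector. The law of*

$$\frac{x+\varepsilon P^\perp_{\mathcal W}g'}{\sqrt{1+\varepsilon^2}}+P_{\mathcal W}g'\tag{11}$$

*is at negligible total variation distance from the standard Gaussian law.*

*Proof.* Put $\ell=\log^2N$, $l=\dim\mathcal W$ and $\tau(y)=\sum_{j\in\mathbb Z}e^{-\ell(y-j)^2}$. Unfolding the integral gives

$$\Big(\frac\pi\ell\Big)^{l/2}\sum_{w\in P^\perp_{\mathcal W}\mathbb Z^{N'}}e^{-\ell|w|^2}=\int_{\mathcal W/(\mathcal W\cap\mathbb Z^{N'})}\prod_j\tau(y_j)\,dy.$$

Up to a factor $1+Ce^{-\ell/8}$, the function $\tau(y)$ is at most $e^{-\ell y^2}$ for $|y|\le1/4$, and at most $e^{-\ell y^2/2}$ for $|y|\le1/2$.

By (R2), the points farther than $N^{1/4}$ from $\mathbb Z^{N'}$ contribute at most $2N^Ce^{-\ell\sqrt N/2}$. By (R3), the other points contribute at most $(\pi/\ell)^{l/2}$, up to a negligible relative error. The sum over $w\ne0$ is therefore negligible.

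Poisson summation now shows that, uniformly in $y\in\mathcal W^\perp$ and $v\ge\varepsilon^2/2$,

$$\operatorname{covol}(\mathcal A)\sum_{x\in\mathcal A}\gamma_v(x-y)=1+\text{negligible}.\tag{12}$$

This gives (i).

Apply (12) also with $\mathcal W=\{0\}$. The product law gives $\mathcal A$ the mass $(1+o(1))(\Delta/\sqrt{2\pi})^l/D(\mathcal W)\ge N^{-O(1)}$, which proves (ii).

For (iii), sum the identity

$$\gamma_1(x)\gamma_{\varepsilon^2}(y-x)=\gamma_{1+\varepsilon^2}(y)\,\gamma_{\varepsilon^2/(1+\varepsilon^2)}\Big(x-\frac y{1+\varepsilon^2}\Big)$$

over $x\in\mathcal A$. By (12), the vector $x+\varepsilon P^\perp_{\mathcal W}g'$ has density $\gamma_{1+\varepsilon^2}$, with negligible relative error. It is independent of $P_{\mathcal W}g'$. ∎

### 3.3. Typical records

We attach Gaussian vectors $z(t)$ and $g(t)$ to the auxiliary column and row steps. When the hypotheses of Lemma 3.1 hold, we use (11) with a fresh $g'$. By a maximal coupling, we alter the result with negligible probability so that it is exactly standard Gaussian given the past. When the hypotheses fail, or after stopping, we draw the vector independently. Thus each of these vectors is independent of everything preceding its step.

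Write $P_{ip}$ for the diagonal entry of $P$ at the matrix position $(i,p)$, and put

$$W=\sum_{i,p}\big(\mu_{ip}^4-6\mu_{ip}^2P_{ip}+3P_{ip}^2\big).\tag{13}$$

**Proposition 3.2.** *Outside an event of negligible probability, the auxiliary dynamics does not stop, and the following hold for $t\le T$.*

*(a) Each element of $\Omega_t$ is the history of at least $cN$ neurons. For fixed $\delta\in(0,1]$, the same holds among the neurons $i\le\delta N$, with $c=c_\delta$.*

*(b) The spaces $\mathcal U_t,\mathcal V_t$ are regular, $\Delta\asymp N^{-1/2}$ and $\Delta'\asymp N^{-1}$.*

*(c) $|x_t-z(t)|_\infty\prec N^{-1/2}$, $\ |x_t|^2-|z(t)|^2\prec1$ and $|y_t-P^\perp_{\mathcal U_t}g(t)|_\infty\prec N^{-1}$.*

*(d) At every stage, $|\mu|_\infty\prec N^{-1/2}$ and $W\prec N^{-1/2}$.*

*Proof.* Outside a negligible event, (a) holds at time zero and $\sum_i|\eta_i(t)|\le CN$ for all $t\le T$. Suppose that (a) holds at time $t$, and (a)–(c) at earlier times.

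*The space $\mathcal U_t$.* Put $u_0=s(0)$ and $u_a=(s(0)-s(a))/2$ for $1\le a\le t$. In the matrix with these columns, the history $(+,\dots,+)$ gives the row $(1,0,\dots,0)$. A single minus sign at time $a\ge1$ adds a $1$ in position $a$. These rows form a basis of $\mathbb Z^{t+1}$, and each occurs at least $cN$ times.

Hence the $u_a$ are a basis of $\mathcal U_t\cap\mathbb Z^N$, and the eigenvalues of their Gram matrix are of order $N$. This gives (R1) and (R2). If $\sum_a\beta_au_a$ is within $N^{1/4}$ of $\mathbb Z^N$, the same rows show that $\beta$ is within $CN^{-1/4}$ of $\mathbb Z^{t+1}$. This gives (R3). By (10), $2/\Delta=|\hat e_t\cdot u_t|\asymp\sqrt N$.

*The column step.* Lemma 3.1 applies with $\varepsilon\prec N^{-1/2}$. Formula (11), property (R1) and Gaussian tail bounds give the first estimate in (c). The second follows from

$$(1+\varepsilon^2)|P^\perp_{\mathcal V_{t-1}}z(t)|^2=|x_t|^2+2\varepsilon\,x_t\cdot g'+\varepsilon^2|P^\perp_{\mathcal V_{t-1}}g'|^2,$$

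since $x_t\cdot g'\prec\sqrt N$ by independence. In particular, $|x_t|\asymp\sqrt N$ and $|f_t|_\infty\prec N^{-1/2}$. So $\mathcal V_t$ satisfies (R1).

*The space $\mathcal V_t$.* It is spanned by the integer vectors $v_a=Z^{\mathsf T}u_a$, and

$$v_t=\pm\frac2\Delta x_t+\sum_{a<t}(w_a\cdot u_t)f_a.\tag{14}$$

Thus $|v_t|\le CN$, which gives (R2). All entries of $v_a$ have the same parity, so $v_a/2$ belongs to the lattice $\mathbb Z^n_*=\mathbb Z^n\cup(\mathbb Z^n+\frac12\mathbf 1)$.

Write $\|\cdot\|$ for the distance to $\mathbb Z$. We claim that, outside a negligible event, every $\beta\in\mathbb R^{t+1}$ with $\|2\beta_t\|\ge N^{-2/3}$ satisfies

$$\operatorname{dist}\Big(\sum_{a\le t}\beta_av_a,\ \mathbb Z^n_*\Big)\ge c\min\big(\sqrt N,\ N\|2\beta_t\|\big).\tag{15}$$

Fix $\beta$ and use the product law of Lemma 3.1(ii). By (14), the coordinates of $\sum_a\beta_av_a$ are $c_p+2\beta_tj_p$. Here the $c_p$ are fixed, and the $j_p$ are independent discrete Gaussians on $\mathbb Z$, not necessarily centred, of width $1/\Delta\asymp\sqrt N$. Poisson summation gives

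$$|Ee^{2\pi\mathrm i\lambda j_p}|\le e^{-cN\|\lambda\|^2}+Ce^{-cN}.$$

Since $\|y\|^2\ge(1-\cos2\pi y)/(2\pi^2)$, we obtain, for every real $y$,

$$E\|y+2\beta_tj_p\|^2\ge c\min(1,N\|2\beta_t\|^2).$$

Chernoff's bound, applied to each of the two cosets forming $\mathbb Z^n_*$, shows that (15) fails with probability at most $2e^{-cN^{2/3}}$. Returning to the law of $x_t$ costs a factor $N^{O(1)}$. Both sides of (15) are periodic and $CN$-Lipschitz in $\beta$. A union bound over a net of mesh $N^{-2}$ proves the claim.

Now let $w=\sum_a\beta_av_a$ be within $N^{1/4}$ of $\mathbb Z^n$. By (15), $\|2\beta_t\|\le CN^{-2/3}$. Hence $w-\beta_tv_t$ is within $CN^{1/3}$ of $\mathbb Z^n_*$. Applying (15) successively at the earlier times gives $\|2\beta_a\|\le CN^{-2/3}$ for all $a$.

Consequently $w=w''+w'$, with $w''\in\sum_a\frac12\mathbb Zv_a\subset\mathbb Z_*^n$ and $|w'|\le CN^{1/3}$. The two cosets of $\mathbb Z^n_*$ are $\sqrt n/2$ apart, so $w''\in\mathbb Z^n$. By (R1), $|w'|_\infty\prec N^{-1/6}$. This proves (R3).

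If $w$ is itself an integer vector, then $w'=0$, so $\beta_t\in\frac12\mathbb Z$. By (10), $2/\Delta'$ therefore lies between $\frac12|f_t\cdot v_t|$ and $|f_t\cdot v_t|$. By (14), these numbers are of order $N$. This completes (b).

*The row step.* Lemma 3.1 now applies with $\varepsilon\prec N^{-1}$, and gives the last estimate in (c). By (9),

$$h(t)+\eta(t)=b+\lambda y_t,\qquad\lambda=\frac{|x_t|\,\hat e_t\cdot s(t)}N\asymp1,\qquad\sum_i|b_i|\le CN,\tag{16}$$

where $b$ and $\lambda$ are known before the step. In any class of at least $c_\delta N$ neurons, at least half have $|b_i|\le C_\delta$. Also $|y_t-g(t)|_\infty\prec N^{-1/2}$, and $g(t)$ is independent of the past. So a positive fraction of the class takes each sign, outside a negligible event. This proves (a) at time $t+1$ and closes the induction.

*The quantity $W$.* The estimates above give $|\mu|_\infty\prec N^{-1/2}$ and $P_{ip}\prec N^{-1}$. Put $H_j(u;v)=E(u+\mathrm i\sqrt v\,g_0)^j$. Then $W=\sum_{i,p}H_4(\mu_{ip};P_{ip})$, and

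$$H_4(u+u';v+v')=\sum_{j=0}^4\binom4jH_{4-j}(u;v)H_j(u';v').$$

A column step therefore changes $W$ by

$$\sum_{j=1}^4\sum_pc_{pj}\,H_j\big(x_{t,p};\,1-(P_{\mathcal V_{t-1}})_{pp}\big),\qquad c_{pj}=\binom4j\sum_i\hat e_{t,i}^{\,j}H_{4-j}(\mu_{ip};P_{ip}).$$

The coefficients are known before the step, and $c_{pj}\prec N^{-1}$. By (c), replacing the factors $H_j$ by $H_j(z^p(t);1)$ costs $O_\prec(N^{-1/2})$. The resulting sum is a centred Gaussian polynomial of degree at most four, with conditional variance $O_\prec(N^{-1})$. By hypercontractivity it is $O_\prec(N^{-1/2})$. A row step is treated in the same way, with rows and columns exchanged. Initially $W=0$, so (d) follows. ∎

### 3.4. Counting sign matrices

**Proposition 3.3.** *Let $\mathcal U$ be spanned by the columns of an integer $N\times k$ matrix $U$, with $k\le T+1$ and $|U|_\infty\le C$. Suppose that each standard basis vector of $\mathbb Z^k$ occurs at least $cN$ times as a row of $U$. Let $\mathcal V\subset\mathbb R^n$ be regular, and put $d=\dim\mathcal E$. Then, uniformly over $\mu\in P\Gamma$ with $|\mu|_\infty\le N^{-1/2}\log^CN$,*

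$$\Pr\{P\Xi=\mu\}=\frac{\operatorname{covol}(P\Gamma)}{(2\pi)^{d/2}}\exp\Big[-\frac{|\mu|^2}2-\frac W{12}+O_\prec(N^{-1/2})\Big].\tag{17}$$

*Proof.* Note that $d\le CN$, $P_{ip}\prec N^{-1}$ and $W\prec1$. Let $\mathbb T=\mathcal E/\pi(\mathcal E\cap\mathbb Z^{N\times n})$, with Haar probability measure $dX$. The prefactor in (17) equals $\mathcal I=(2\pi)^{d/2}/\operatorname{vol}\mathbb T$.

On the event $P\Xi=\mu$ we have $\mu\cdot(\Xi-\mu)=0$. Fourier inversion on the lattice $2P\mathbb Z^{N\times n}$ therefore gives

$$\Pr\{P\Xi=\mu\}=\int_{\mathbb T}\prod_{i,p}\cosh(\mu_{ip}+\mathrm iX_{ip})\,e^{-\mu_{ip}(\mu_{ip}+\mathrm iX_{ip})}\,dX.\tag{18}$$

*The neighbourhood of zero.* Let $\rho=N^{-1/2}\log^{C_*}N$, with $C_*$ a large constant. The set $\mathcal B=\{X\in\mathcal E:|X|_\infty\le\rho\}$ embeds in $\mathbb T$. On it the integrand equals

$$\exp\Big[-\frac{|\mu|^2+|X|^2}2+\sum_{i,p}A(\mu_{ip}+\mathrm iX_{ip})\Big],\qquad A(u)=\log\cosh u-\frac{u^2}2=-\frac{u^4}{12}+O(|u|^6).$$

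Let $\tilde A(X)$ be the last sum with each $X_{ip}$ clipped to $[-\rho,\rho]$. Its Lipschitz constant is at most $CN(\rho+|\mu|_\infty)^3\prec N^{-1/2}$.

For a standard Gaussian vector $X$ in $\mathcal E$, the entry $X_{ip}$ has variance $P_{ip}$. So $X\notin\mathcal B$ has negligible probability, and $E\tilde A=-W/12+O_\prec(N^{-1})$. Gaussian concentration for the real and imaginary parts gives $E|e^{\tilde A-E\tilde A}-1|\prec N^{-1/2}$. Thus $\mathcal B$ contributes the right side of (17).

*A bound elsewhere.* For $|x|\le\pi/2$ and real $u$, the inequality $\cos^2x\le e^{-x^2}$ gives

$$|\cosh(u+\mathrm ix)|^2=\cosh^2u\,(\cos^2x+\tanh^2u\,\sin^2x)\le e^{u^2}e^{-(1-12u^2)x^2}.$$

For the rest of this proof, $\|\cdot\|$ is the Euclidean distance to arrays with entries in $\pi\mathbb Z$. The modulus of the integrand in (18) is at most $e^{-|\mu|^2/2}R(X)$, where

$$R(X)=e^{-(1-\varepsilon)\|X\|^2/2},\qquad\varepsilon=12|\mu|_\infty^2\prec N^{-1}.$$

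Since $W\prec1$, it suffices to prove, for all sufficiently large $C_*$, that

$$\int_{\mathbb T\setminus\mathcal B}R\,dX\le\mathcal I\exp(-\log^{C_*}N).\tag{19}$$

*Coordinates.* Let the columns of the $n\times l$ matrix $V$ be a basis of $\mathcal V\cap\mathbb Z^n$. Choose $k$ *pivot* rows on which $U$ is the identity matrix. Every $X\in\mathcal E$ is uniquely of the form

$$X=U\Theta+\Lambda V^{\mathsf T},\qquad\Theta\in\mathbb R^{k\times n},\quad\Lambda\in\mathbb R^{N\times l},$$

with $\Lambda$ zero on the pivot rows. The entries of $X$ lie in $\pi\mathbb Z$ exactly when those of $\Theta$ and $\Lambda$ do.

To compute the Jacobian, split the rows of $\Theta$ along $\mathcal V^\perp$ and $\mathcal V$. The first part contributes $\det(U^{\mathsf T}U)^{(n-l)/2}$. The map $\Lambda\mapsto\Lambda V^{\mathsf T}$ contributes $\det(V^{\mathsf T}V)^{(N-k)/2}$. What remains is a shear of $\mathbb R^N\otimes\mathcal V$. Hence

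$$\mathcal I=\mathcal I(U,V):=(2/\pi)^{d/2}\det(U^{\mathsf T}U)^{-(n-l)/2}\det(V^{\mathsf T}V)^{-(N-k)/2}.\tag{20}$$

By (R2), $\mathcal I\ge e^{-CN\log N}$. So the region $\|X\|^2>N\log^2N$ contributes at most $\mathcal Ie^{-N}$ to (19).

*Exceptional rows and columns.* If $\|X\|^2\le N\log^2N$, we can choose the pivots so that $|\Theta|\le C\log N$, with the entries of $\Theta$ reduced to $[-\pi/2,\pi/2]$. There are at most $N^k$ choices of pivots. Fix one.

Choose a constant $c_0>0$ such that $|\Theta_p|\le c_0$ implies $|U\Theta_p|_\infty\le1$, where $\Theta_p$ is column $p$. Call column $p$ *bad* if $|\Theta_p|>c_0$. Call row $i$ *bad* if $\|V\Lambda_i\|>N^{1/4}$. Pivot rows are good. By (R3), for each good row we may choose the representative $\Lambda_i$ with $|V\Lambda_i|_\infty\le\pi N^{-1/8}$.

There are at most $C\log^2N$ bad columns, and every row of $U\Theta$ has norm at most $C\log N$. So each bad row contributes at least $\sqrt N/2$ to $\|X\|^2$ within the good columns. In particular, there are at most $2\sqrt N\log^2N$ bad rows.

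A bad column has an entry of $\Theta_p$ of modulus at least $c_0/\sqrt k$. The corresponding basis vector occurs in at least $cN/2$ good rows of $U$. So each bad column also contributes at least $\sqrt N/2$, within the good rows. Finally, where row and column are both good, $|X_{ip}|\le\pi/2$ and hence $\|X_{ip}\|=|X_{ip}|$.

Fix the sets of bad rows and columns, with $j$ elements in total. Delete the corresponding rows of $U$ and $V$ to obtain $U'$ and $V'$. Integrate the bad coordinates over their tori and the good coordinates over all real values. The contribution to (19) is at most

$$e^{-j\sqrt N/5}(1-\varepsilon)^{-d/2}\,\mathcal I(U',V'),$$

where (20) is read with the reduced dimensions.

Both spaces satisfy (R1), so the deletion multiplies each Gram determinant by $1-O_\prec(j/N)$. These determinants are at most $N^C$. Hence (20) gives $\mathcal I(U',V')\le\mathcal Ie^{j\log^CN}$. Also $(1-\varepsilon)^{-d/2}\le e^{\log^CN}$. There are at most $(N+n)^j$ choices of the bad sets, so all terms with $j\ge1$ contribute at most $\mathcal Ie^{-c\sqrt N}$.

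For $j=0$ we retain the condition $|X|_\infty>\rho$ in the Gaussian integral. A Gaussian tail bound gives at most $\mathcal I\exp(\log^CN-\log^{2C_*-C}N)$, with $C$ independent of $C_*$. Summing over the pivots proves (19). ∎

### 3.5. Proof of Theorem 1

Take a complete record satisfying (a), (b) and (d) of Proposition 3.2. At each step, the lattice of the new $P\Gamma$ projects onto that of the old one. The kernel is, isometrically, the lattice of the coset used in the step. So the covolumes of the successive cosets multiply to the final $\operatorname{covol}(P\Gamma)$. By Lemma 3.1(i), the auxiliary probability of the record is

$$\operatorname{covol}(P\Gamma)(2\pi)^{-d/2}e^{-|\mu|^2/2},$$

with negligible relative error.

Its true probability is $\Pr\{P\Xi=\mu\}$. Proposition 3.3 applies, with the columns of $U$ equal to $u_0-\sum_{a\ge1}u_a,\ u_1,\dots,u_T$. Since $W\prec N^{-1/2}$, the ratio of the two probabilities is $1+O_\prec(N^{-1/2})$.

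These records carry all but a negligible part of the auxiliary law. We can therefore couple the two dynamics, with the same $s(0)$ and $\eta$, so that their records coincide with probability $1-O_\prec(N^{-1/2})$.

By Proposition 3.2(c), $|w_a-\psi(a)|_\infty\prec N^{-1}$ and $|\sqrt Nf_a-z(a)/\sqrt\alpha|_\infty\prec N^{-1/2}$. Substitution in (9), together with the orthonormality of the $f_a$, gives (5) and (6). ∎

## 4. Recursions for the fluctuations of the overlaps

By section 3.5, we may work with the auxiliary dynamics. After stopping, its spins are defined arbitrarily. The site variables $X_i=(s_i(0),(g_i(t),\eta_i(t))_{t\le T})$ are independent copies of $(s_0,g,\eta)$.

### 4.1. Proof of Theorem 2

Let $\vartheta=(m,L,B)$ be a variable parameter, with $m\in\mathbb R^{T+1}$ and $L,B$ lower triangular. Define a history by

$$s^\vartheta_0=s_0,\qquad s^\vartheta_{t+1}=\operatorname{sign}[(m+Lg+Bs^\vartheta)_t+\eta_t].$$

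Let $\phi^\vartheta$ be the vector of the functions $\mathbf 1\{s^\vartheta=\sigma\}$ and $g_a\mathbf 1\{s^\vartheta=\sigma\}$, for $\sigma\in\Omega_T$ and $a\le T$. Put $\Phi(\vartheta)=E\phi^\vartheta$. Let $Q^N$ be the corresponding vector of empirical averages, formed with the actual histories. It contains $\nu_N$.

The vector $Q^N$ determines $\langle s\rangle$, $\langle ss^{\mathsf T}\rangle$ and $\langle sg^{\mathsf T}\rangle$, whose indices are times. Let $S$ be the lower triangular Cholesky factor of $\langle ss^{\mathsf T}\rangle$. Split $S^{-1}\langle sg^{\mathsf T}\rangle=F_-+F_+$ into its strictly lower triangular part and the rest. With $\kappa=\operatorname{diag}(\kappa_a)$, define $\vartheta^N=\Psi(Q^N,\kappa)$ by

$$m^N=\langle s\rangle,\qquad L^N=S(\kappa+F_-),\qquad B^N=L^N(\kappa-F_+^{\mathsf T})S^{-1}-\alpha I.\tag{21}$$

Since $s=Se$, this is the matrix $L^N$ of (4). Estimate (5) becomes

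$$h_i(t)=(m^N+L^Ng_i+B^Ns_i)_t+O_\prec(N^{-1}).$$

The same computation with expectations writes (3) as $Q^*=\Phi(\vartheta^*)$ and $\vartheta^*=\Psi(Q^*,\sqrt\alpha I)$.

The map $\Psi$ is smooth near this point. So is $\Phi$. Indeed, for fixed $\sigma$ we may take $m+Lg+B\sigma$ as the integration variable, and then the domain no longer depends on $\vartheta$. For $\chi=1$ or $\chi=g_a$, differentiation gives the components of $D\Phi\,\dot\vartheta$ as

$$E\Big[\mathbf 1\{s=\sigma\}\Big(\chi(g)\big(g\cdot v-\operatorname{tr}L^{-1}\dot L\big)-v\cdot\nabla\chi\Big)\Big],\qquad v=L^{-1}(\dot m+\dot Lg+\dot B\sigma).\tag{22}$$

Both maps are causal. Row $t$ of $\Psi$ uses only the marginal of $Q$ on histories up to time $t$. That marginal of $\Phi$ uses only the rows of $\vartheta$ before $t$.

Let $\mathbb G$ be centred Gaussian with the covariance of $\phi^{\vartheta^*}$. Let $\zeta$ be an independent vector of independent $\mathcal N(0,\frac12)$ variables. By causality, the system

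$$\dot Q=\mathbb G+D\Phi\,\dot\vartheta,\qquad\dot\vartheta=D_Q\Psi\,\dot Q+D_\kappa\Psi\,\zeta\tag{23}$$

has a unique solution, obtained row by row and linear in $(\mathbb G,\zeta)$. We show that it is the limit of $\sqrt N(Q^N-Q^*,\vartheta^N-\vartheta^*)$.

Write $\mathbb G_Nf=N^{-1/2}\sum_i(f(X_i)-Ef)$. Indicators of intersections of a bounded number of half-spaces, multiplied by a fixed square integrable function, form a Donsker class. If random functions $f_N$ in such a class converge in $L^2$ to $f$, in probability, then $\mathbb G_N(f_N-f)\to0$ in probability [25, chapter 19, in particular Lemma 19.24].

Suppose that the rows of $\vartheta^N-\vartheta^*$ before $t$ are $O_P(N^{-1/2})$. Consider the first time at which the actual history of neuron $i$ differs from $s^{\vartheta^N}(X_i)$. If this time is at most $t$, then $X_i$ lies in one of the finitely many slabs

$$|(m^N+L^Ng+B^N\sigma)_a+\eta_a|\le N^{-1}\log^CN,\qquad a<t,\quad\sigma\in\Omega_T.$$

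The coefficient $L^N_{aa}$ has a positive limit. So each slab has mass $O_\prec(N^{-1})$ under the site law, also with the weight $1+|g|$. By the Donsker property, its weighted empirical mass is $o_P(N^{-1/2})$.

Moreover, $\phi^\vartheta$ is continuous in $L^2$ at $\vartheta^*$. Hence, for the marginals up to time $t$,

$$\sqrt N(Q^N-Q^*)=\mathbb G_N\phi^{\vartheta^*}+D\Phi\,\sqrt N(\vartheta^N-\vartheta^*)+o_P(1).$$

The variables $\zeta^N_a=\sqrt N(\kappa_a-\sqrt\alpha)$ are independent of the $X_i$ and converge jointly in law to $\zeta$. Taylor expansion of $\Psi$ shows that row $t$ of $\vartheta^N-\vartheta^*$ is $O_P(N^{-1/2})$, which closes the induction.

The rescaled differences thus satisfy (23) up to $o_P(1)$, with sources $\mathbb G_N\phi^{\vartheta^*}$ and $\zeta^N$. The ordinary central limit theorem proves their convergence. By (6), the limit for the residual covariances is $\dot LL^{\mathsf T}+L\dot L^{\mathsf T}$.

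Non-degeneracy for the main overlaps follows from that of $Y$, proved in section 4.3, because $1,\sigma_1,\dots,\sigma_T$ are linearly independent on $\Omega_T$. ∎

The proof also gives a centred square integrable function $\varphi$ and a fixed matrix $A_0$ such that

$$N\nu_N=N\nu+\sum_i\varphi(X_i)+\sqrt NA_0\zeta^N+o_P(\sqrt N).\tag{24}$$

### 4.2. The first step

Write $\mathbb G[f]$ for the Gaussian limit of $\mathbb G_Nf$. At time zero, (21) gives $L^N_{00}=\kappa_0$ and $B^N_{00}=\kappa_0^2-\alpha-\kappa_0\langle s(0)g(0)\rangle$. Hence

$$\dot m_0=\mathbb G[s_0],\qquad\dot L_{00}=\zeta_0,\qquad\dot B_{00}=\sqrt\alpha\,(2\zeta_0-\mathbb G[s_0g_0]).$$

Put $p=E[g_0s_1]>0$. The derivative of $Es_1$ with respect to a constant field is $p/\sqrt\alpha$. At $\theta=0$ we have $p^2=(2/\pi)e^{-m_0^2/\alpha}$ and

$$\dot m_1=\mathbb G\Big[s_1+\frac p{\sqrt\alpha}s_0-pm_0s_0g_0\Big]+pm_0\Big(2-\frac1\alpha\Big)\zeta_0.$$

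Since $s_0$ is independent of $(g_0,s_1)$, the variance of this expression is (8).

At any temperature, let $f=(s_0-m_0)(s_1-m_1)$, so that $Ef=0$. The limit of $\sqrt N\,\nu_N(f)$ is

$$\mathbb G[f]+(1-m_0^2)\,p\,(2\zeta_0-\mathbb G[s_0g_0]).$$

Since $E[fs_0g_0]=(1-m_0^2)p$, its variance is

$$\operatorname{Var}f+(1-m_0^2)^2p^2.\tag{25}$$

### 4.3. Proof of Theorem 3

The main point is that, for every sequence of integer vectors $j_N=o(\sqrt N)$,

$$d_{\rm TV}(N\nu_N,\ N\nu_N+j_N)\to0.\tag{26}$$

Let $K_t$ list, for each history in $\Omega_{t-1}$, the number of its neurons with $s_i(t)=1$. Let $K_0$ count the positive initial spins; it is omitted when $m_0=1$. The vector $K=(K_0,\dots,K_T)$ is related to $N\nu_N$ by an affine bijection of the integer lattice. So it suffices to prove (26) for $K$.

For each $t$ and $\delta\in(0,1)$ we construct a $\sigma$-field $\mathcal G$ with two properties.

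1. The vectors $K_0,\dots,K_{t-1}$ are $\mathcal G$-measurable. With probability tending to one, a shift by any $j$ changes the conditional law of $K_t$ by at most $C_\delta|j|/\sqrt N$ in total variation.
2. Some $\mathcal G$-measurable integer vector $\hat K$ satisfies $\limsup_N\Pr\{|K-\hat K|>\delta^{1/4}\sqrt N\}\le C\sqrt\delta$.

*Construction.* Let $t\ge1$, and consider the row step at time $t-1$, written as in (16) with $y=y_{t-1}$. Before this step, choose $c_\delta N$ disjoint pairs $(i,i')$ in each history class, with $i,i'\le\delta N$ and $|b_i|,|b_{i'}|\le C_\delta$. Proposition 3.2(a) permits this with probability tending to one.

Let $\mathcal G$ be generated by the following data:

- the past, including all thermal noises;
- the unpaired coordinates of $y$ and the sums $y_i+y_{i'}$;
- the vector $g'$ used in this step;
- all later vectors $z(a)$ and $g(a)$.

For each pair, the difference of the two coordinate vectors lies in $\mathbb Z^N\cap\mathcal U_{t-1}^\perp$. Given $\mathcal G$, the half-differences $D=(y_i-y_{i'})/2$ are therefore independent, with weights $e^{-D^2}$ on grids of spacing $\Delta'\asymp N^{-1}$.

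The two arguments of the sign function in a pair are $b_i'+\lambda D$ and $b_{i'}'-\lambda D$, where $b_i'=b_i+\lambda(y_i+y_{i'})/2$, and similarly for $i'$. Since $y$ is uniformly close to $g(t-1)$, with probability tending to one a positive fraction of the pairs in each class have $b_i',b_{i'}'\in[1,2C_\delta+2]$. Such a pair contributes either one or two positive spins, each with probability bounded below.

A sum of $c_\delta N$ independent Bernoulli variables with parameters bounded away from $0$ and $1$ is unimodal, with largest atom $O_\delta(N^{-1/2})$. A unit shift therefore changes its law by $O_\delta(N^{-1/2})$. The other pairs only add independent terms, and different classes are conditionally independent. This proves property 1.

For $t=0$, let $\mathcal G$ be generated by $\eta$, all $z(a)$ and $g(a)$, and the $s_i(0)$ with $i>\delta N$. Then $K_0$ is conditionally a shifted binomial variable, and property 1 holds again.

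In both cases, $\zeta^N$ and the $X_i$ with $i>\delta N$ agree with $\mathcal G$-measurable variables outside a negligible event; for $g(t-1)$ this follows from (11). Define $\hat K$ from (24) by dropping the remainder and the terms with $i\le\delta N$, and rounding. Chebyshev's inequality gives property 2.

*Smoothing.* Let $R_a$ be independent vectors, uniform on the integer points of centred cubes of side $\beta_a\sqrt N$. We claim that constants $\beta_t,\dots,\beta_T>0$ can be chosen so that

$$\limsup_Nd_{\rm TV}\big(K,\ (K_{<t},\,K_{\ge t}+R_{\ge t})\big)$$

is as small as we wish. We use backward induction, starting from the trivial case $t=T+1$.

Suppose that $\beta_{t+1},\dots,\beta_T$ have been chosen. Take $\delta$ so that $\delta^{1/4}$ is much smaller than all of them. By property 2, replacing $K_{>t}+R_{>t}$ by $\hat K_{>t}+R_{>t}$ changes the joint law arbitrarily little. By property 1, we can then add $R_t$ to $K_t$ at a cost $C_\delta\beta_t+o(1)$, which is small for small $\beta_t$. Finally, property 2 lets us replace $\hat K_{>t}$ by $K_{>t}$ again. This proves the claim.

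A shift of size $o(\sqrt N)$ changes the law of $K+R$ by $o(1)$. So the claim for $t=0$ proves (26).

*End of the proof.* Put $K'=\lfloor N\nu+\sqrt NY\rfloor$. By the convergence in Theorem 2, there are a sequence $b_N\to\infty$ with $b_N=o(\sqrt N)$ and a coupling with $|N\nu_N-K'|=o_P(b_N)$.

Suppose that $v\cdot Y=0$ almost surely for some $v\ne0$. Then $v\cdot N(\nu_N-\nu)=o_P(b_N)$. A shift by $\lfloor b_N\rfloor$ in a coordinate where $v$ does not vanish contradicts (26). So $Y$ is non-degenerate.

Now let $R$ be independent and uniform on an integer cube of side $b_N$ centred at zero. Consecutive members of the list

$$N\nu_N,\qquad N\nu_N+R,\qquad K'+R,\qquad K'$$

are $o(1)$ apart in total variation. The three reasons are (26), the coupling, and the non-degeneracy of $Y$. This proves (7). ∎

### 4.4. Proof of Corollary 4

Given $\nu_N$, any $k$ histories are a sample without replacement. Their law is within $|\Omega_T|k/N$ of $\nu_N^{\otimes k}$ in total variation [26]. Since $\nu$ is positive on $\Omega_T$, Pinsker's inequality gives

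$$d_{\rm TV}(\nu_N^{\otimes k},\nu^{\otimes k})\le C\sqrt k\,|\nu_N-\nu|.$$

For $k=o(N)$ this tends to zero in probability, and the first assertion follows.

Conversely, suppose that $k/N\to\lambda>0$ along a subsequence. Combine (25) with the central limit theorem for sampling without replacement. The sum of $f$ over the $k$ histories, divided by $\sqrt k$, is then asymptotically Gaussian with variance $\operatorname{Var}f+\lambda(1-m_0^2)^2p^2$. Under $\nu^{\otimes k}$ the limiting variance is $\operatorname{Var}f$. These differ when $m_0<1$. ∎

## 5. Conclusion

The decomposition of the feedback noise into a Gaussian part and a memory part, proposed in [5], holds at finite $N$ for all neurons at once. Its coefficients must be the empirical ones in (21), and the two parts are in general dependent. The error in (5) is far below $N^{-1/2}$, which is why linearizing these coefficients gives the fluctuations of the overlaps.

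Zero and positive temperature needed no separate treatment, because the comparison in section 3 is made at fixed thermal noise. The leading correction due to the binary nature of the patterns is the quantity $W$ in (17), and it vanishes along typical trajectories.

Two restrictions remain. The number of steps is fixed as $N\to\infty$, so the results say nothing about the final approach to an attractor. Also, the limit laws include the randomness of the patterns. We have not determined the fluctuations conditional on a typical set of patterns.
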